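# Rate-Optimal Weights for Nugget-Free Rational Quadratic Kriging of Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational kriging contains a free vector of nonnegative weights. This article determines how much these weights can achieve when the rational quadratic kernel, with shape parameter $p$, interpolates noisy data on $[0,1]^d$. The design is quasi-uniform, or i.i.d. with a density bounded above and below. The weights and the length scale may depend on the design but not on the responses. For $p>d/2$, the smallest worst-case $L^t$ error over an $\alpha$-Hölder ball, $1\le t<\infty$, has exact order
$$n^{-\beta/\{(2+t)\beta+d\}},\qquad \beta=\min\{\alpha,\,1,\,2p-d\},$$
with an explicit logarithmic factor when $2p-d=\alpha<1$. Polynomial rates are therefore possible, but the minimax rate is not. The optimal order is attained by weights that concentrate on small clusters. For $p=d/2$, the value singled out by the existing consistency theory, no such choice of weights and length scale gives a polynomial rate.

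*Keywords: Benign overfitting; Inverse-distance weighting; Lower bounds; Rational kriging.*

## 1 Introduction

Kriging predicts a function from scattered observations by means of a correlation kernel $R$. Given data $(x_i,y_i)_{i=1}^n$ with $x_i\in\mathcal X=[0,1]^d$, the rational kriging predictor of Joseph (2025) is
$$\hat m(x)=\frac{\mathbf r(x)^\top\mathbf R^{-1}\operatorname{diag}(\mathbf{Rc})\,\mathbf y}{\mathbf r(x)^\top\mathbf c},\tag{1}$$
where $\mathbf R=(R(x_i,x_j))$ and $\mathbf r(x)=(R(x,x_i))$. Song and Joseph (2026) obtain *rational quadratic kriging* (RQK) by taking
$$R(x,x')=\left(1+|x-x'|^2/\theta^2\right)^{-p}\tag{2}$$
and $c_i=1/\sum_{j\ne i}R(x_i,x_j)$, a choice that discounts clustered points. With this kernel, (1) interpolates the data for every nonzero $\mathbf c\ge0$. For fixed positive $\mathbf c$ and $\theta\to0$, it tends to a weighted form of inverse-distance weighting (IDW; Shepard, 1968):
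$$\hat m_{\rm IDW}(x)=\frac{\sum_ic_i|x-x_i|^{-2p}y_i}{\sum_ic_i|x-x_i|^{-2p}}.\tag{3}$$

For noisy data, Theorem 1 of Song and Joseph gives consistency at $p=d/2$, without a rate. It assumes that the off-diagonal row sums of $\mathbf R$ vanish and that $\max c_i/\min c_i$ stays bounded. They point out that larger $p$ fails because the nearest observations dominate.

This agrees with what is known about (3) with equal weights. Devroye, Györfi and Krzyżak (1998) proved consistency at $p=d/2$, and Mitra and Sire (2021) showed that the pointwise squared error then has order $1/\log n$. Barzilai, Kornowski and Shamir (2025) proved inconsistency for all $p>d/2$ in classification with label noise.

Other interpolators can do better. Localized weights with a mild singularity attain minimax rates (Belkin, Hsu and Mitra, 2018; Belkin, Rakhlin and Tsybakov, 2019), and kernels with an added spike come close (Haas et al., 2023). In the other direction, Rakhlin and Zhai (2019) and Beaglehole, Belkin and Pandit (2023) proved inconsistency at all length scales for certain stationary kernels. None of these results accounts for the $n$ free parameters in $\mathbf c$.

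In this article we optimize over all of them, together with $\theta$, and prove matching upper and lower bounds. For Lipschitz functions, in the setting of Section 2, the results compare as follows.

| Predictor | Order of squared error |
|---|---|
| $p=d/2$, equal weights, $\theta\to0$ (pointwise; Mitra and Sire, 2021) | $(\log n)^{-1}$ |
| $p=d/2$, best $\mathbf c$ and $\theta\le n^{-1/d-\epsilon}$ (Theorem 3) | $(\log n)^{-2}$ |
| $p\ge(d+1)/2$, best $\mathbf c$ and $\theta$ (Theorems 1 and 2) | $n^{-2/(d+4)}$ |
| Best estimator of any kind, Gaussian noise (Stone, 1982) | $n^{-2/(d+2)}$ |

Section 2 describes the model and constructs the weights. Section 3 states the bounds, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 Rational kriging with core weights

Let $y_i=m(x_i)+e_i$. The errors are i.i.d. and independent of the design, with mean zero, positive variance and finite moments of all orders. The design is of one of two types:

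* **(Q)** deterministic, with a bounded ratio of fill distance to separation distance;
* **(I)** i.i.d. from a density on $\mathcal X$ that is bounded above and away from zero.

A statement holds *eventually* if it holds for all large $n$ under (Q), and with probability tending to one under (I). The constants in $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $n$, $\theta$, $\mathbf c$ or the realized design. We use the Euclidean norm in (2), which corresponds to equal factor weights in RQK.

For $\alpha>0$, let $j$ be the largest integer strictly below $\alpha$. The Hölder ball $\Sigma(\alpha)$ consists of the functions whose derivatives up to order $j$ are bounded by 1, and whose derivatives of order $j$ are $(\alpha-j)$-Hölder with constant 1. For fixed $1\le t<\infty$, the risk of (1)–(2) given the design is
$$\mathcal R(\theta,\mathbf c)=\sup_{m\in\Sigma(\alpha)}\Big(\mathbb E_e\int_{\mathcal X}|\hat m-m|^t\Big)^{1/t}.$$
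Here $\theta>0$, and $\mathbf c\geq 0$ is nonzero.

Write $g(x)=\mathbf r(x)^\top\mathbf c$, and let $\ell_i(x)=[\mathbf R^{-1}\mathbf r(x)]_i$ be the cardinal functions. The coefficients of $y_i$ in (1) and in the associated kernel regression estimator are, respectively,
$$a_i(x)=\frac{\ell_i(x)g(x_i)}{g(x)},\qquad \pi_i(x)=\frac{c_iR(x,x_i)}{g(x)}.$$
The Jensen and Marcinkiewicz–Zygmund inequalities split the risk into noise and bias:
$$\mathcal R^t\asymp\int_{\mathcal X}\|\mathbf a(x)\|_2^t\,dx+\sup_{m\in\Sigma(\alpha)}\int_{\mathcal X}\Big|\sum_ia_i(x)m(x_i)-m(x)\Big|^tdx.\tag{4}$$

We now construct the weights. Divide $\mathcal X$ into cubic *blocks* of side $b$, and place a cubic *core* of side $w\ll b$ at the center of each. The *core weights* are
$$c_i=\begin{cases}1/(\text{number of design points in the core containing }x_i),&x_i\text{ in a core},\\ 0,&\text{otherwise.}\end{cases}\tag{5}$$
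In the final predictor, the zeros are replaced by a small positive number.

Seen from most locations, the points of a core are at comparable distances, so (3) averages them. The noise is then of order $(nw^d)^{-1/2}$. Averaging can fail only near the cores, on a set of volume about $(w/b)^d$.

To balance these terms against the bias, put $s=2p-d>0$ and $\beta=\min\{\alpha,1,s\}$. Let $L_n=\sqrt{\log n}$ if $s=\alpha<1$, and $L_n=1$ otherwise. Define
$$\phi_n=\big(n^{-\beta}L_n^{d}\big)^{1/\{(2+t)\beta+d\}},\qquad b_n=(n\phi_n^{2+t})^{-1/d},\qquad w_n=(n\phi_n^2)^{-1/d}.$$
Then
$$L_nb_n^\beta=(nw_n^d)^{-1/2}=(w_n/b_n)^{d/t}=\phi_n.\tag{6}$$

## 3 The best attainable rate of convergence

We first show that every $p>d/2$ admits a polynomial rate.

**Theorem 1 (Upper bound).** *Let $p>d/2$, and assume (Q) or (I). Eventually there are $\theta>0$ and strictly positive weights $\mathbf c$, chosen from the design alone, such that $\mathcal R(\theta,\mathbf c)\lesssim\phi_n$.*

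These weights violate the bounded-ratio assumption of Song and Joseph. Under (Q) and in the limit (3), this cannot be avoided. If $A=\max c_i/\min c_i$, then $y_i$ has coefficient at least $1/2$ on a ball of radius comparable to $n^{-1/d}A^{-1/(2p)}$. Hence $\mathcal R^t\gtrsim A^{-d/(2p)}$.

The core weights effectively use only about $n\phi_n^t$ of the observations. The next result shows that every accurate choice of weights is wasteful in this way. Fix $0<\epsilon<1/(2d)$ and let
$$\rho=n^{-1/d-\epsilon},\qquad\mathcal X_0=\{x\in\mathcal X:\min_i|x-x_i|>\rho\}.$$

**Lemma 1 (Few observations are active).** *Let $p>d/2$ and $\eta>0$, and assume (Q) or (I). There is a constant $C$ such that, eventually, for all $\theta\le\rho$ and all $\mathbf c$, some set $\mathcal A$ of design points satisfies*
$$|\mathcal A|\le Cn\int_{\mathcal X_0}\|\boldsymbol\pi(y)\|_2^t\,dy,\qquad \sum_{x_i\notin\mathcal A}\pi_i(x)\le\eta+C(\log n)^{3/2}\|\boldsymbol\pi(x)\|_2\quad(x\in\mathcal X).$$

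The reason is that most of the weight, at any location, comes from observations that dominate their own neighborhoods. Each of these leaves its noise unaveraged on a volume of about $1/n$. An error of size $\phi$ therefore allows an effective sample size of only $n\phi^t$. Solving $\phi=(n\phi^t)^{-\beta/(2\beta+d)}$ gives the exponent in $\phi_n$. The main theorem makes this reasoning rigorous and extends it to every length scale.

**Theorem 2 (Lower bound).** *Let $p>d/2$, and assume (Q) or (I). Eventually,*
$$\inf_{\theta>0}\ \inf_{\mathbf c}\ \mathcal R(\theta,\mathbf c)\gtrsim\phi_n .$$

Neither diagonal dominance nor a bound on the ratios of the weights is assumed. The infimum is taken after the design is drawn, so it covers the RQK weights, the Perron weights and every other rule based on the design.

The exponent $\beta$ is familiar from noiseless Shepard approximation (Farwig, 1986; Song and Joseph, 2026, Corollary 1). The extra term $t\beta$ in the denominator is the cost of interpolating noise. Because of it, the rate depends on the loss and is always polynomially slower than the minimax rate $n^{-\alpha/(2\alpha+d)}$.

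Next we consider the boundary value of $p$.

**Theorem 3 (The case $p=d/2$).** *Let $p=d/2$, and assume (Q) or (I). For each $\epsilon'>0$, eventually*
$$\inf_{\theta\le n^{-1/d-\epsilon'}}\ \inf_{\mathbf c}\mathcal R(\theta,\mathbf c)\asymp\frac1{\log n},\qquad\inf_{\theta>0}\ \inf_{\mathbf c}\mathcal R(\theta,\mathbf c)\ge n^{-\epsilon'}.$$

Once the weights are optimized, $p=d/2$ is thus the worst value in the range $p\ge d/2$. The value $p=(d+1)/2$, which Song and Joseph use for deterministic data, gives the best rate in this range for every $\alpha$. In particular, Theorems 1 and 2 yield the following.

**Corollary 1 (Mean squared error).** *Let $p\ge(d+1)/2$, $\alpha\ge1$ and $t=2$, and assume (Q) or (I). Eventually, $\inf_{\theta,\mathbf c}\mathcal R(\theta,\mathbf c)^2\asymp n^{-2/(d+4)}$.*

## 4 Conclusion

For $p>d/2$, the freedom in $\mathbf c$ turns nugget-free rational kriging into an estimator with a polynomial rate, and we have found that rate up to constants. The weights that attain it create clusters, whereas the RQK weights correct for them.

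The lower bounds concern the interpolating predictor with fixed $p\ge d/2$ and with $(\theta,\mathbf c)$ chosen independently of the noise. They do not cover a positive nugget or tuning on the responses, both of which Song and Joseph use in practice. It would be interesting to know whether Theorem 2 persists when only $\theta$ is selected from the responses.

## Appendix A: Proofs of theoretical results

For a set $A$, write $c(A)=\sum_{x_i\in A}c_i$. Put $\langle v\rangle=(\theta^2+|v|^2)^{1/2}$ and
$$\tilde g(x)=\theta^{-2p}g(x)=\sum_ic_i\langle x-x_i\rangle^{-2p}.$$
Let $\tilde g_A$ be the part of this sum over $x_i\in A$. The center of a cube $Q$ is $z_Q$.

### A.1 Properties of the designs

Choose $h=2^{-J}\in[n^{-1/d},2n^{-1/d})$. An *$l$-cube* is a dyadic subcube of $\mathcal X$ of side $2^lh$, and a *cell* is a $0$-cube. A *cluster* is a connected component of the graph joining design points at distance at most $\rho$.

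**Lemma A.1.** *Under (Q) or (I), there are constants $k$ and $\kappa$ such that the following hold eventually, with $\kappa_l=\kappa(l+1)^2$.*

1. *Every cube in $\mathcal X$ of side $w\ge n^{-1/d+\epsilon}$ contains $\gtrsim nw^d$ design points.*
2. *Every cluster has at most $k$ points, and distinct design points are at least $n^{-3}$ apart.*
3. *The design has a partition $S_0,\dots,S_J$ such that, if an $l$-cube $Q$ meets $S_l$, then $|S_l\cap Q|\le\kappa_l$ and each cell of $Q$ contains at most $\kappa_l$ design points.*

*Proof.* Under (Q), the fill and separation distances are both comparable to $n^{-1/d}$. Take $k=1$ and put all points in $S_0$.

Assume (I), with density $f$. Part 1 follows from Chernoff's bound and a union bound over dyadic cubes. A cluster with more than $k$ points puts $k$ further points within $k\rho$ of some design point. This has probability $O(n^{1-kd\epsilon})$, which vanishes for large $k$. A pair closer than $n^{-3}$ has probability $O(n^{2-3d})$.

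Part 3 passes to subsets. We may therefore replace the sample by a Poisson process of intensity $2nf$, which contains it with probability tending to one. We use a recursion resembling parking on a tree (Goldschmidt and Przykucki, 2019). For $l=0,1,\dots,J$ in turn, let $W$ be the number of unassigned points in an $l$-cube, and assign them all to $S_l$ if $W\le\kappa_l$. The points of a cell are assigned together, so the stated bounds hold. It remains to show that all points are assigned.

Put $v_l=1+1/(l+1)$, and choose $A\ge e$ with $\mathbb Ee^{2W}\le A$ for every cell. Suppose $\mathbb Ee^{v_lW}\le A$ at level $l$. The number $Z=W\mathbb 1\{W>\kappa_l\}$ of points left over satisfies
$$\mathbb Ee^{v_{l+1}Z}\le1+Ae^{-(v_l-v_{l+1})\kappa_l}\le1+Ae^{-\kappa/2}\le1+2^{-d}$$
for large $\kappa$. At level $l+1$, $W$ is a sum of $2^d$ independent such variables, so $\mathbb Ee^{v_{l+1}W}\le e\le A$. By induction, points remain after level $J$ with probability at most $Ae^{-\kappa_J}\to0$. ∎

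From now on, $n$ is large and the design has these three properties.

### A.2 Proof of Theorem 1

For fixed positive $\mathbf c$, we have $\mathbf a=\operatorname{diag}(\mathbf{Rc})\mathbf R^{-1}\operatorname{diag}(\mathbf c)^{-1}\boldsymbol\pi$, and the matrix tends to the identity as $\theta\to0$. So $\mathbf a$ converges boundedly and almost everywhere to the coefficient vector of (3). That vector converges in the same way when some of the weights decrease to zero. By (4), it suffices to bound the risk of (3) with the core weights (5).

Take $b=1/\lceil1/b_n\rceil$ and $w=w_n$. Lemma A.1, with $\epsilon$ small, shows that each core contains $\gtrsim nw^d$ points.

*Noise.* Suppose $x$ is at distance at least $w$ from all cores. The coefficients within each core are then comparable, so $\|\mathbf a(x)\|_2^2\le\max_ia_i(x)\lesssim(nw^d)^{-1}$. The remaining $x$ have volume $\lesssim(w/b)^d$, and there $\|\mathbf a\|_2\le1$. Thus
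$$\int_{\mathcal X}\|\mathbf a\|_2^t\lesssim(nw^d)^{-t/2}+(w/b)^d,\tag{A.1}$$
which is $O(\phi_n^t)$ by (6).

*Bias.* Let $\alpha'=\min\{\alpha,1\}$, and let $B(x)$ be the bias. The denominator of (3) is $\gtrsim b^{-2p}$. Blocks within distance $b$ of $x$ contribute $O(b^{\alpha'})$. Grouping the other blocks by distance gives
$$|B(x)|\lesssim b^{\alpha'}\sum_{1\le j\le\sqrt d/b}j^{\alpha'-s-1}.$$
If $s\ne\alpha'$, this is $O(b^\beta)$, as required.

Suppose $s=\alpha'$. Extend $m$ to a compactly supported $s$-Hölder function on $\mathbb R^d$, with uniformly bounded norm and support. Put $\Phi(y)=\{m(y)-m(x)\}|y-x|^{-2p}$. On a block at distance $\Delta\ge b$ from $x$, the oscillation of $\Phi$ is $O(b^s\Delta^{-2p})$. Replacing core averages by block averages therefore gives
$$|B(x)|\lesssim b^s\Big(1+\Big|\int_{y\in\mathcal X,\,|y-x|>b}\Phi(y)\,dy\Big|\Big).$$
Extending the integral beyond $\mathcal X$ changes it by $O(1+|\log\operatorname{dist}(x,\partial\mathcal X)|)$, which lies in $L^t(\mathcal X)$. It remains to prove that
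$$T_bm(x)=\int_{|v|>b}\{m(x+v)-m(x)\}|v|^{-d-s}dv$$
has $L^{t'}$ norm $O(L_n)$, where $t'=\max\{t,2\}$.

If $s=1$, integrate by parts using $\operatorname{div}(v|v|^{-d-1})=-|v|^{-d-1}$. This gives
$$T_bm(x)=\int_{|v|>b}\nabla m(x+v)\cdot v\,|v|^{-d-1}dv+O(1).$$
Truncated Riesz transforms are bounded on $L^{t'}$ uniformly in $b$ (Stein, 1970, Chapter II), so the norm is $O(1)$.

If $s<1$, let $m=\sum_{j\ge0}m_j$ be a Littlewood–Paley decomposition. Then $\|m_j\|_{t'}\lesssim2^{-js}$ and $\|\nabla m_j\|_{t'}\lesssim2^{j(1-s)}$. Hence
$$\|T_bm_j\|_{t'}\lesssim2^{-js}\int_{|v|>b}\min\{1,2^j|v|\}|v|^{-d-s}dv\lesssim\min\{1,(2^jb)^{-s}\}.$$
The operator $T_b$ is a convolution and $t'\ge2$. The Littlewood–Paley inequality (Stein, 1970, Chapter IV) thus gives $\|T_bm\|_{t'}^2\lesssim\sum_j\|T_bm_j\|_{t'}^2\lesssim\log n$. ∎

### A.3 Proof of Lemma 1

For $H=2^lh$, let $K_H(v)=(H+|v|)^{-2p}$ and $G_H(x)=\sum_ic_iK_H(x-x_i)$. Then $G_H\le\tilde g$, and $G_H$ varies by a bounded factor on each $l$-cube. Summing over the $l$-cubes,
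$$\sum_QK_H(x-z_Q)K_H(z_Q-y)\lesssim H^{-2p}K_H(x-y).$$
Indeed, one of the two distances is at least $|x-y|/2$, and $\sum_QK_H(\cdot-z_Q)\lesssim H^{-2p}$ because $2p>d$.

Given a set $S$ of design points, call an $l$-cube *$(S,\tau)$-heavy* if $c(S\cap Q)>\tau H^{2p}G_H(z_Q)$. The preceding inequality gives a constant $C_0$ such that
$$\sum_{Q\text{ not heavy}}\ \sum_{x_i\in S\cap Q}c_iK_H(x-x_i)\le C_0\tau\,G_H(x).\tag{A.2}$$
Call a cell a *peak* if it is heavy for the whole design with $\tau=1/(2C_0)$. By (A.2),
$$G_h(x)\le2\sum_{x_i\text{ in a peak}}c_iK_h(x-x_i).\tag{A.3}$$

*The active set.* Let $\tau_l=\tau_0/(l+1)^2$. Let $\mathcal A$ be the union over $l$ of the points of $S_l$ that lie in $(S_l,\tau_l)$-heavy $l$-cubes.

Fix $x$. By (A.2), the points of $S_l\setminus\mathcal A$ at distance at least $2^lh$ from $x$ have total $\pi$-weight at most $4^pC_0\tau_l$. The sum over $l$ is at most $\eta$ if $\tau_0\le1$ is small enough. The other points outside $\mathcal A$ number at most $\sum_l3^d\kappa_l\lesssim(\log n)^3$. The Cauchy–Schwarz inequality now gives the second assertion.

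*Its size.* For a cell $q$, let $q^\circ$ be the part of $\mathcal X_0$ in the concentric cube of side $h/2$. Since $\kappa_J\rho^d=o(h^d)$, its volume is at least $2^{-d-1}h^d$.

Let $y\in q^\circ$, and let $A$ be a set of design points that includes those in $q$. Then $\tilde g(y)\le\tilde g_A(y)+CG_h(y)$. So, for $0<\sigma\le1$,
$$\tilde g_A(y)\gtrsim\sigma G_h(y)\quad\Longrightarrow\quad\|\boldsymbol\pi(y)\|_2\gtrsim\sigma|A|^{-1/2}.\tag{A.4}$$

Let $Q$ be an $(S_l,\tau_l)$-heavy $l$-cube. Put $u=2^{-ld/(d+2pt)}$, so that $uH\ge h$ and $H^du^{2pt}=h^du^{-d}$. We claim that
$$\int_{Q\cap\mathcal X_0}\|\boldsymbol\pi\|_2^t\gtrsim h^du^{-d}(l+1)^{-3t}.\tag{A.5}$$
Let $\sigma_0$ be a small constant depending on $d$. There are two cases.

Suppose first that $Q$ contains at least $\sigma_0u^{-d}$ peaks. For each such peak $q$, apply (A.4) with $\sigma=1$ and $A$ the set of points in $q$. It gives $\|\boldsymbol\pi\|_2\gtrsim\kappa_l^{-1/2}$ on $q^\circ$, and (A.5) follows.

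Suppose next that $Q$ contains fewer peaks. Remove from $Q$ everything within $uH$ of these peaks, or within $\sigma_0uH$ of $\partial Q$. The removed volume is at most $(3^d+2d)\sigma_0H^d$. So a subset of $\bigcup_{q\subset Q}q^\circ$ of volume $\gtrsim H^d$ remains. Each point $y$ of this subset is at distance $\gtrsim uH$ from every peak in $\mathcal X$. By (A.3) and the heaviness of $Q$,
$$G_h(y)\lesssim u^{-2p}G_H(y)\lesssim u^{-2p}\tau_l^{-1}H^{-2p}c(S_l\cap Q)\lesssim u^{-2p}\tau_l^{-1}\tilde g_{S_l\cap Q}(y).$$
Apply (A.4), with $A$ consisting of $S_l\cap Q$ and the points in the cell of $y$. Since $|A|\le2\kappa_l$, we get $\|\boldsymbol\pi(y)\|_2\gtrsim\tau_lu^{2p}\kappa_l^{-1/2}$. This again gives (A.5).

The $l$-cubes are disjoint, and each heavy one contributes at most $\kappa_l$ points to $\mathcal A$. Therefore
$$|\mathcal A|\lesssim n\int_{\mathcal X_0}\|\boldsymbol\pi\|_2^t\ \cdot\sum_{l\ge0}(l+1)^{3t+2}\,2^{-ld^2/(d+2pt)},$$
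and the series converges. ∎

### A.4 Proof of Theorem 2

#### A.4.1 Additional lemmas for Theorem 2

The first lemma rules out large length scales. The second compares (1) with kernel regression at the remaining ones. Both hold for $p\ge d/2$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of (2) on $\mathbb R^d$, and let $\mathsf S$ be the spectral density of (2). Up to a constant, $\|f\|_{\mathcal H}^2=\int|\hat f|^2/\mathsf S$. We have
$$R(x,y)=\Gamma(p)^{-1}\int_0^\infty v^{p-1}e^{-v}e^{-v|x-y|^2/\theta^2}dv.$$
Let $\mathsf S_T$ be the spectral density of the Gaussian kernel $e^{-T|x-y|^2/\theta^2}$. Restricting the integral to $[T,2T]$, and then taking $T=1+\theta|\xi|$, gives
$$\mathsf S\gtrsim e^{-2T}\mathsf S_T\quad(T\ge1),\qquad \mathsf S(\xi)\gtrsim\theta^de^{-3\theta|\xi|}.\tag{A.6}$$

**Lemma A.2 (Noise at a given length scale).** *For all $\theta\ge n^{-2}$ and all $\mathbf c$,*
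$$\int_{\mathcal X}\|\mathbf a\|_2^t\gtrsim n\min\{\theta/\log n,\ \rho\}^d.$$

*Proof.* As in Rakhlin and Zhai (2019), we add up errors near individual design points. Fix one of the $\gtrsim n$ points $x_i\in[1/4,3/4]^d$.

*Step 1: the norm of $\ell_i$.* The function $\ell_i$ has the least $\mathcal H$-norm among all functions equal to 1 at $x_i$ and 0 at the other design points. We construct competitors, using for moderate $\theta$ the band-limited approach of Narcowich and Ward (2004).

For odd $N$, let $T_N$ be the Chebyshev polynomial, and define
$$\Psi_N(v)=\prod_{j=1}^d\Big(\frac{T_N(v_j)}{T_N'(0)v_j}\Big)^{d+1},\qquad\Psi_N^*(v)=\prod_{j=1}^d\Big(\frac{\sin Nv_j}{Nv_j}\Big)^{d+1}.$$
Both equal 1 at the origin. On $[-1,1]^d$, both are bounded in absolute value by $\min\{1,(N|v|_\infty)^{-d-1}\}$. Let $\Psi$ be either one, with $N\asymp1/\rho$ and $N\rho$ sufficiently large.

The points outside the cluster of $x_i$ split into $k$ sets, each of which stays $\rho$-separated when $x_i$ is added. For each enlarged set $Z$, the matrix $(\Psi(z-z'))_{z,z'\in Z}$ has absolute off-diagonal row sums at most $1/2$. Hence some combination of the functions $\Psi(\cdot-z)$, with coefficients of $\ell^1$ norm at most 2, equals 1 at $x_i$ and 0 on the rest of $Z$.

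Multiply these $k$ combinations together. Multiply also by $(x-x_j)\cdot(x_i-x_j)/|x_i-x_j|^2$ for every other $x_j$ in the cluster of $x_i$. The product $\psi$ has the required values on the design.

If $\theta\le4d$, use $\Psi_N^*$, and multiply $\psi$ by a translate of a fixed band-limited Schwartz function, equal to 1 at $x_i$. The result has $L^2$ norm at most $n^C$ and spectrum in $\{|\xi|\le CN\}$. By (A.6),
$$\|\ell_i\|_{\mathcal H}\le n^Ce^{C\theta N}.$$

If $\theta>4d$, use $\Psi_N$. Then $\psi$ is a polynomial of degree at most $T=CN$, and its absolute coefficients sum to at most $e^{CN}$. Expanding $e^{2Tx\cdot y/\theta^2}$ shows that $x^\gamma e^{-T|x|^2/\theta^2}$ has squared norm $\gamma!(\theta^2/2T)^{|\gamma|}$ in the space of the Gaussian kernel (Steinwart, Hush and Scovel, 2006). This is at most $\theta^{2|\gamma|}$ when $|\gamma|\le T$. Applying (A.6) to $\psi(x)e^{-T(|x|^2-|x_i|^2)/\theta^2}$ gives
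$$\|\ell_i\|_{\mathcal H}\le\theta^{CN}.$$

*Step 2: polynomial approximation.* By the reproducing property, a directional derivative of $\ell_i$ of order $D$ is at most
$$\|\ell_i\|_{\mathcal H}\Big\{(2D)!\tbinom{p+D-1}{D}\Big\}^{1/2}\theta^{-D}\lesssim\|\ell_i\|_{\mathcal H}\,D!\,(4/\theta)^D.$$
Let $u=\min\{\theta/(8\sqrt d),1/4\}$ and $Q_i=x_i+[-u,u]^d$. Let $P$ be the Taylor polynomial of $\ell_i$ at $x_i$ of degree $D-1$. On $Q_i$,
$$|\ell_i-P|\lesssim\|\ell_i\|_{\mathcal H}\min\{1/2,\sqrt d/\theta\}^D.$$
By Step 1, this error is at most $1/n$ for an odd $D\asymp\theta N+\log n$ when $\theta\le4d$, and for an odd $D\asymp N$ otherwise. In both cases, $\tau:=u/D\asymp\min\{\theta/\log n,\rho\}$.

*Step 3: summation.* A polynomial $F$ of degree $O(D)$ satisfies
$$|F(0)|^t\lesssim D^d\int_{[-1,1]^d}|F|^t.$$
To see this, use Nikolskii's inequality $\|U\|_\infty^t\lesssim D\int_0^{2\pi}|U|^t$ for trigonometric polynomials of degree $O(D)$ (DeVore and Lorentz, 1993, Chapter 4). Apply it to $U(v)=F(\cos v)\sin v$, one coordinate at a time.

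Let $\chi_i(x)=\Psi_D((x-x_i)/u)$ on $Q_i$, and $\chi_i=0$ elsewhere. Since $P\chi_i$ equals 1 at $x_i$, rescaling gives $\int|P\chi_i|^t\gtrsim\tau^d$. Also $\int|\chi_i|^t\lesssim\tau^d$, so $\int|\ell_i\chi_i|^t\gtrsim\tau^d$.

On $Q_i$ we have $|x-x_i|\le\theta/8$. Hence $g(x)\lesssim g(x_i)$ for any $\mathbf c$, and so $|a_i|\gtrsim|\ell_i|$. Finally, $\sum_i|\chi_i|^t\lesssim1$, because $\tau\lesssim\rho$ and clusters have bounded size. Therefore
$$\int_{\mathcal X}\|\mathbf a\|_2^t\gtrsim\sum_i\int|a_i\chi_i|^t\gtrsim n\tau^d.\qquad∎$$

The next lemma plays the role of Lemma 1 of Song and Joseph, without its two assumptions. The decay estimate in its proof is a block version of a standard argument for inverses of localized matrices (Jaffard, 1990).

**Lemma A.3 (Comparison with kernel regression).** *Suppose $\zeta=(\theta/\rho)^{2p}\log n$ is below a sufficiently small constant. Let $m$ be smooth on $[-1,2]^d$, with $|m|\le1$ and $\rho^{|\gamma|}|\partial^\gamma m|\le\omega$ for $1\le|\gamma|\le M:=dk+d+1$. Then, for all $\mathbf c$ and all $x\in\mathcal X_0$,*
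$$\|\boldsymbol\pi(x)\|_2\lesssim\|\mathbf a(x)\|_2+\zeta,\qquad\Big|\sum_i\{a_i(x)-\pi_i(x)\}m(x_i)\Big|\lesssim\zeta+\omega.$$

*Proof.* For finitely supported signed measures, put $(\nu,\nu')=\iint R\,d\nu\,d\nu'$ and $\|\nu\|_*^2=(\nu,\nu)=\int|\hat\nu|^2\mathsf S$.

*Step 1: one cluster.* We use the Turán–Nazarov inequality (Nazarov, 1993). If $F$ is a combination of at most $k$ exponentials with real frequencies, and $E$ is a measurable subset of an interval $I$, then
$$\sup_I|F|\le(C|I|/|E|)^{k-1}\sup_E|F|.$$
Taking $E=\{v\in[0,1]:|F(v)|^2\le2\int_0^1|F|^2\}$ gives $|F(v)|^2\lesssim(1+|v|)^{2k}\int_0^1|F|^2$.

Let $\nu$ be supported on a cluster. Apply this bound to $\hat\nu(\cdot/\theta)$ in each coordinate, and use (A.6). We obtain
$$|\hat\nu(\xi)|\lesssim(1+\theta|\xi|)^{dk}\|\nu\|_*.\tag{A.7}$$

Suppose $|\partial^\gamma f|\le\rho^{-|\gamma|}$ for $|\gamma|\le M$, within distance $\rho/4$ of the cluster. Multiplying by a smooth cutoff that equals 1 on the cluster, we may assume $|\hat f(\xi)|\lesssim\rho^d(1+\rho|\xi|)^{-M}$. Since $\theta\le\rho$, convolution shows that $\widehat{f\nu}$ also obeys the bound (A.7). Evaluating it at $\xi=0$, and integrating its square against $\mathsf S$, gives
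$$\Big|\int f\,d\nu\Big|+\|f\nu\|_*\lesssim\|\nu\|_*.\tag{A.8}$$

*Step 2: two clusters.* For distinct clusters $U$ and $V$, let $R_{UV}=\{\theta/\operatorname{dist}(U,V)\}^{2p}$. Here $\{x\}$ may take the place of either one. Clusters have diameter at most $k\rho$, so $R_{UV}\asymp R(y,y')$ for $y\in U$ and $y'\in V$.

On the $\rho/4$-neighborhoods of $U$ and $V$, derivatives of $R$ of order $j$ are $O(R_{UV}\rho^{-j})$. Applying (A.8) in each variable gives, for $\nu$ on $U$ and $\nu'$ on $V$,
$$|(\nu,\nu')|\lesssim R_{UV}\|\nu\|_*\|\nu'\|_*.\tag{A.9}$$
Packing gives $\sum_{V\ne U}R_{UV}\lesssim\zeta$. The triangle inequality gives $R_{xV}R_{VU}\lesssim R_{xU}(R_{xV}+R_{VU})$. Hence, summing over design clusters,
$$\sum_{V\ne U}R_{xV}R_{VU}\lesssim\zeta R_{xU}.\tag{A.10}$$

*Step 3: the kriging equations.* Let $\lambda=\sum_i\ell_i(x)\delta_{x_i}$ and $\mu=\sum_ic_i\delta_{x_i}$, with restrictions $\lambda_U$ and $\mu_U$ to $U$. Then $(\lambda,\nu)=(\delta_x,\nu)$ for every $\nu$ supported on the design. Taking $\nu=\lambda_U$ and using (A.9),
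$$\|\lambda_U\|_*\lesssim R_{xU}+\sum_{V\ne U}R_{UV}\|\lambda_V\|_*.$$
By (A.10), the number $A=\max_U\|\lambda_U\|_*/R_{xU}$ satisfies $A\lesssim1+\zeta A$. Thus $A\lesssim1$.

We have $g(x)\sum_{x_i\in U}a_i(x)=(\lambda_U,\mu)$ and $g(x)\sum_{x_i\in U}\pi_i(x)=(\lambda,\mu_U)$. The term $(\lambda_U,\mu_U)$ cancels in the difference, and $\|\mu_V\|_*\le c(V)$. So
$$\sum_U\Big|\sum_{x_i\in U}(a_i-\pi_i)\Big|\lesssim\frac1{g(x)}\sum_{U\ne V}R_{xU}R_{UV}c(V)\lesssim\frac\zeta{g(x)}\sum_VR_{xV}c(V)\lesssim\zeta.\tag{A.11}$$
Since $\pi_i\ge0$ and $|U|\le k$, the first assertion follows.

For the second, pick $z_U\in U$ and put $f_U=m-m(z_U)$. By (A.8), $\|f_U\lambda_U\|_*\lesssim\omega R_{xU}$. Hence
$$\sum_U\Big|\sum_{x_i\in U}a_if_U(x_i)\Big|=\sum_U\frac{|(f_U\lambda_U,\mu)|}{g(x)}\lesssim\frac\omega{g(x)}\sum_UR_{xU}\Big\{c(U)+\sum_{V\ne U}R_{UV}c(V)\Big\}\lesssim\omega.$$
The same bound is immediate with $\pi_i$ in place of $a_i$. The constants $m(z_U)$ contribute $O(\zeta)$ by (A.11). ∎

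#### A.4.2 Proof of Theorem 2

We may assume $\mathcal R=\mathcal R(\theta,\mathbf c)\le\phi_n$.

*Step 1: the length scale is small.* Since $2pt/d>1$, we can fix $\epsilon$ so small that
$$\phi_n^t=o(n^{-d\epsilon}),\qquad\{\phi_n^tn^{d\epsilon}(\log n)^d\}^{2p/d}\log n=o(\phi_n).$$
Lemma A.2 and (4) then give $n\theta^d\lesssim\phi_n^t(\log n)^d$. This bound is trivial if $\theta<n^{-2}$. Hence $\zeta=o(\phi_n)$, and Lemma A.3 gives
$$\int_{\mathcal X_0}\|\boldsymbol\pi\|_2^t\lesssim\phi_n^t.$$

*Step 2: nearby observations have little weight.* Let $\eta\le1/4$ be a small constant depending only on $d$ and $p$, specified in Step 4. Lemma 1 gives $|\mathcal A|\lesssim n\phi_n^t$.

Let $n_b(x)$ count the points of $\mathcal A$ within distance $b$ of $x$, so that $\int n_b\lesssim b^dn\phi_n^t$. The volume of $\mathcal X\setminus\mathcal X_0$ tends to zero. By Markov's inequality, there is a set $\mathcal G\subset\mathcal X_0$ of volume at least $1-\eta$ on which $\|\boldsymbol\pi\|_2\lesssim\phi_n$ and $n_b\lesssim b^dn\phi_n^t$. On $\mathcal G$,
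$$\sum_{|x_i-x|\le b}\pi_i(x)\le\eta+o(1)+C(nb^d\phi_n^{2+t})^{1/2}\le2\eta,\tag{A.12}$$
provided $b/b_n$ is small enough. Fix such a $b$ that is a power of two and satisfies $b\asymp b_n$. Then $\theta\le\rho=o(b)$.

Write $B_m(x)=\sum_i\pi_i(x)\{m(x_i)-m(x)\}$. For each test function below, a fixed multiple of its real and imaginary parts lies in $\Sigma(\alpha)$ and satisfies the hypothesis of Lemma A.3 with $\omega\lesssim b^{\min\{\alpha,1\}}\rho/b=o(\phi_n)$. For these functions, (4) gives
$$\int_{\mathcal G}|B_m|\lesssim\mathcal R+o(\phi_n).\tag{A.13}$$
It suffices to make the left side $\gtrsim L_nb^\beta\asymp\phi_n$.

*Step 3: oscillating test functions.* For dyadic $u\in[b,1]$, put
$$D_u(x)=\sum_i\pi_i(x)\min\{1,|x-x_i|^2/u^2\}.$$
At least half of the dyadic cubes $Q$ of side $u$ have $|\mathcal G\cap Q|\ge u^d/2$. For such a cube, let $3Q$ be its concentric dilate. Let $\bar x$ be the $\mathbf c$-weighted mean of the points in $3Q$, or $z_Q$ if $c(3Q)=0$. Put
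$$\Lambda=c(3Q)u^{-2p}+\sum_{x_i\notin3Q}c_i|z_Q-x_i|^{-2p}.$$
Jensen's inequality gives $D_u(x)\tilde g(x)\gtrsim\Lambda|x-\bar x|^2/u^2$ on $Q$.

By (A.12), at least half of $\tilde g(x)$ comes from points beyond distance $b$ when $x\in\mathcal G$. Since $\int_{|v|>b}|v|^{-2p}dv\asymp b^{-s}$, it follows that $\int_{\mathcal G\cap Q}\tilde g\lesssim\Lambda u^d(u/b)^s$. By the Cauchy–Schwarz inequality,
$$\int_{\mathcal G\cap Q}D_u\ge\Big(\int_{\mathcal G\cap Q}\sqrt{D_u\tilde g}\Big)^2\Big/\int_{\mathcal G\cap Q}\tilde g\ \gtrsim\ u^d(b/u)^s.\tag{A.14}$$
Summing over $Q$ gives $\int_{\mathcal G}D_u\gtrsim(b/u)^s$.

For $f_u(x)=u^\alpha e^{\mathrm i\xi\cdot x/u}$, we have
$$|B_{f_u}(x)|\ge u^\alpha\sum_i\pi_i(x)\big[1-\cos\{\xi\cdot(x_i-x)/u\}\big].$$
The average of the right side over $|\xi|\le1$ is $\gtrsim u^\alpha D_u(x)$. So some $\xi=\xi_u$ in the unit ball gives
$$\int_{\mathcal G}|B_{f_u}|\gtrsim u^\alpha(b/u)^s.$$
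The choices $u=b$ and $u=1$ yield the lower bounds $b^\alpha$ and $b^s$.

If $s=\alpha<1$, take $f=\sum_u\pm f_u$, summed over dyadic $u\in[b,1]$. Its $\alpha$-Hölder norm is bounded, because $\sum_uu^\alpha\min\{1,v/u\}\lesssim v^\alpha$. By the Khintchine and Minkowski inequalities, some choice of signs gives
$$\int_{\mathcal G}|B_f|\gtrsim\Big\{\sum_u\Big(\int_{\mathcal G}|B_{f_u}|\Big)^2\Big\}^{1/2}\gtrsim b^\alpha\sqrt{\log n}.$$

*Step 4: linear test functions.* It remains to obtain the lower bound $b$. Let $z$ be the center of a dyadic cube of side $b$. Let $A=\{x_i:|x_i-z|>2b/3\}$, and define
$$\mathbf F(y)=\sum_{x_i\in A}c_i\langle y-x_i\rangle^{-2p}(x_i-y).$$
On the ball $|y-z|\le b/3$, we have $\tilde g_A(y)\asymp\tilde g_A(z)$ and $\|\nabla\mathbf F(y)\|\lesssim\tilde g_A(z)$. Since $\theta=o(b)$, we also have
$$\operatorname{div}\mathbf F(y)=\sum_{x_i\in A}c_i\langle y-x_i\rangle^{-2p}\Big\{\frac{2p|y-x_i|^2}{\langle y-x_i\rangle^2}-d\Big\}\ge\frac s2\,\tilde g_A(y).$$
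By the divergence theorem, $|\mathbf F|\gtrsim b\,\tilde g_A(z)$ somewhere on the sphere $|y-z|=b/6$. By the gradient bound, $|\mathbf F(y)|\ge\sigma b\,\tilde g_A(y)$ on a ball of radius $\sigma b$ around that point. Here $\sigma\in(0,1/6)$ depends only on $d$ and $p$.

Suppose $y$ lies in this small ball and in $\mathcal G$. The design points outside $A$ are within distance $b$ of $y$, so (A.12) gives
$$\Big|\sum_i\pi_i(y)(x_i-y)\Big|\ge\sigma b(1-2\eta)-2\eta b.$$
As $z$ varies, the small balls are disjoint, and their total volume is a positive constant depending only on $d$ and $p$. Choose $\eta$ below half of this volume and below $\sigma/8$. Then $\int_{\mathcal G}|B_m|\gtrsim b$ for one of the coordinate functions $m$.

Steps 3 and 4, together with (A.13), give $\mathcal R\gtrsim\phi_n$. ∎

### A.5 Proof of Theorem 3

*Lower bounds.* Take $\epsilon<\min\{\epsilon',1\}/(2d)$. If $\theta>n^{-1/d-2\epsilon}$, Lemma A.2 gives $\mathcal R^t\gtrsim n^{-2d\epsilon}(\log n)^{-d}$. So $\mathcal R\ge n^{-\epsilon'}$ for large $n$.

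If $\theta\le n^{-1/d-2\epsilon}$, then $\zeta\le n^{-d\epsilon}\log n$, and Lemma A.3 applies. Repeat Step 3 above with $u=1$, $Q=\mathcal X$ and $\mathcal G=\mathcal X_0$. Now $\Lambda=\sum_ic_i$, and direct integration gives $\int_{\mathcal X_0}\tilde g\lesssim\Lambda\log n$. The first inequality in (A.14) therefore yields $\int_{\mathcal X_0}D_1\gtrsim1/\log n$. Testing with $f_1$ gives $\mathcal R+\zeta+\rho\gtrsim1/\log n$, so $\mathcal R\gtrsim1/\log n$. This proves both lower bounds.

*Upper bound.* Use the core weights with $b\asymp n^{-1/(3d)}$ and $w=n^{-2/(3d)}$, and pass to the limit (3) as in Section A.2. By (A.1), the noise term is polynomially small. Summing over all blocks shows that the denominator of (3) is $\gtrsim b^{-d}\log(1/b)$.

Blocks within distance $b$ of $x$ contribute $O(b^{\alpha'})$ to the bias. The other blocks contribute at most
$$Cb^{-d}\sum_{1\le j\le\sqrt d/b}j^{-1}(jb)^{\alpha'}\lesssim b^{-d}$$
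to its numerator. Hence $\mathcal R\lesssim1/\log n$. ∎
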